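\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\B}[1]{\boldsymbol{#1}}

\title{The Eigenvalue Region of the Anti-Gauss--Seidel Iteration for
Hessenberg M-matrices, and the Limits of Polynomial Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gemignani and Poloni proved that, on an invertible lower Hessenberg M-matrix,
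no regular substitution splitting has a smaller spectral radius than the
anti-Gauss--Seidel splitting. We study how much faster this iteration, in its
point (not block) form, becomes when its iterates are recombined. We determine
exactly the set of all eigenvalues of its iteration matrices, over all orders.
Off the real axis this set is given by one explicit inequality, and it lies
between the discs $|\lambda-\frac12|<\frac12$ and $|\lambda-\frac37|<\frac47$.
Hence an extrapolation that depends only on the spectral radius $\rho$ always
lowers it to $4\rho/(7-3\rho)$, a speedup that tends to $7/4$ as $\rho\to1$.
Conversely, in the worst case over all orders, no polynomial acceleration, GMRES
included, attains a factor per step below $\rho/(2-\rho)$, so that the
worst-case speedup is at most $2$.
\end{abstract}

\section{Introduction}

M-matrices in Hessenberg form describe Markov chains that can move by only one
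state at a time in one direction, as happens in many queueing and population
models. The simplest of them are tridiagonal, and for these the behavior of the
Gauss--Seidel method is classical~\cite{Varga}. The eigenvalues of the iteration
matrix lie in the interval $[0,\rho]$, where $\rho$ is its spectral radius.
Chebyshev acceleration therefore reduces the number of sweeps needed per digit
from the order of $(1-\rho)^{-1}$ to the order of $(1-\rho)^{-1/2}$.

Let $\cM$ be the set of invertible lower Hessenberg M-matrices of all orders.
We write $A=D-L-U$, where $D$ is diagonal and $L,U$ are strictly lower and upper
triangular. The anti-Gauss--Seidel (AGS), or backward Gauss--Seidel, method for
$A\B x=\B b$ has the iteration matrix
\[
P=P_{AGS}=(D-U)^{-1}L .
\]
Gemignani and Poloni~\cite{GP} showed that for $A\in\cM$ the spectral radius
$\rho(P)$ is no larger than those of the forward Gauss--Seidel and staircase
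methods. More generally, it is minimal among the regular splittings $A=M-N$ in
which systems with $M$ can be solved by substitution.

Reordering the unknowns thus brings no further gain, and the natural next step
is to recombine the iterates. Extrapolation, semi-iterative methods and
preconditioned GMRES all replace $P^k$ with $p(P)$, where $p$ has degree at most
$k$ and $p(1)=1$. What they can achieve depends on the position of all the
eigenvalues of $P$~\cite{ENV,Saad}, on which comparison theorems give only the
bound $|\lambda|\le\rho$.

Some further information is available. Schneider~\cite{Schneider} expresses the
cyclic index of an iteration matrix, and hence its eigenvalues of maximal
modulus, through the circuits of the graph of $A$. The eigenvalues of nonnegative
matrices of a fixed order and spectral radius fill the regions of Dmitriev and
Dynkin~\cite{DD} and Karpelevi\v c~\cite{Karp}, but these regions approach the
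whole disc as the order grows. For certain Hessenberg systems, Lardy~\cite{Lardy}
uses Gaussian elimination to construct a modified Gauss--Seidel process with
spectral radius zero; here we consider only methods that act through
polynomials in $P$. We are not aware of an earlier order-independent inclusion
region for the spectrum of $P$ on $\cM$ that permits any acceleration.

In this paper we find the smallest such region. For a nonreal $\lambda$ put
\[
\alpha=\bigl|\arg(1-1/\lambda)\bigr|,\qquad
\beta=\bigl|\arg(1-\sqrt\lambda)\bigr|,
\]
with the principal argument and square root, and define
\begin{equation}\label{eq:Lambda}
\Lambda=[0,1)\ \cup\ \bigl\{\lambda\in\mathbb C\setminus\mathbb R:\
\sin\alpha>e^{(\alpha+\beta)\cot\alpha}\sin\beta\bigr\}.
\end{equation}
We prove that \emph{$\lambda$ is an eigenvalue of $P_{AGS}$ for some $A\in\cM$
if and only if $\lambda\in\Lambda$} (Theorem~\ref{thm:main}). From this we
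deduce that, for each $k$, the best factor per step that polynomials of degree
$k$ can guarantee on the matrices of $\cM$ with $\rho(P)=\rho$ lies between
\[
\frac{\rho}{2-\rho}\qquad\text{and}\qquad\frac{4\rho}{7-3\rho}.
\]
The upper bound concerns the spectral radius, and plain extrapolation attains it
on every matrix of the class (Theorem~\ref{thm:upper}). The lower bound holds
even if the polynomial is chosen with full knowledge of $A$, and it also applies
to GMRES residuals. It is a worst-case bound, and the order of the examples
depends on $k$, on $\rho$ and on a tolerance (Theorem~\ref{thm:lower}).

The Hessenberg case thus falls between two familiar situations. The square-root
acceleration of the tridiagonal case is lost, since $\rho/(2-\rho)\ge\rho^2$.
Yet a gain survives that is independent of the order and of the size of the
entries. No such uniform gain exists for the forward Gauss--Seidel method, the
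staircase method or the block AGS method (Remark~\ref{rem:others}).

Our proof views the leading principal minors of $D-U-zL$ as the vertices of a
polygonal path in the plane. Turning an eigenvalue problem into plane convex
geometry is the idea of~\cite{DD,Karp}. Excluding zeros by confining ratios of
recursively defined polynomials to an invariant set is also a known strategy;
see~\cite{SV,PR}. The difficulty here is that each step of the path may depend
on its whole past.

\section{Preliminaries}

We use the following standard fact~\cite[Chapter~6, Theorem~2.3]{BP}. For a
Z-matrix $A$ with positive diagonal, three properties are equivalent: $A$ is an
invertible M-matrix; the leading principal minors of $A$ are positive;
$\rho(P)<1$.

Given $z\in\mathbb C\setminus\{0\}$, we call \emph{$z$-chain} a sequence
$x_0=1,x_1,\dots,x_n$ such that
\begin{equation}\label{eq:chain}
x_k=x_{k-1}+c_kx_{k-1}+\sum_{j=0}^{k-1}c_{kj}\,(x_{k-1}-zx_j),
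\qquad c_k\ge0,\quad c_{kj}\ge0 .
\end{equation}
The chain is \emph{simple} if for each $k$ at most one $c_{kj}$ is nonzero.

\begin{lemma}\label{lem:chain}
The number $1/z$ is an eigenvalue of $P$ for some $A\in\cM$ if and only if some
$z$-chain ends at $0$. If the chain is simple, $A$ can be chosen with at most
three nonzero entries in each row.
\end{lemma}

\begin{proof}
Let $A=(a_{ij})$ be a lower Hessenberg Z-matrix of order $n$ with positive
diagonal. Let $\Delta_k(z)$ be the leading principal minor of order $k$ of
$D-U-zL$, with $\Delta_0=1$. Then $\Delta_n(z)=\det D\,\det(I-zP)$, and
expansion along the last row gives
\begin{equation}\label{eq:minors}
\Delta_k(z)=a_{kk}\Delta_{k-1}(z)-z\sum_{j=0}^{k-2}q_{kj}\Delta_j(z),
\qquad q_{kj}=|a_{k,j+1}|\prod_{i=j+1}^{k-1}|a_{i,i+1}| .
\end{equation}
If $A\in\cM$, put $x_k=\Delta_k(z)/\Delta_k(1)$ and
$c_{kj}=q_{kj}\Delta_j(1)/\Delta_k(1)$ for $j\le k-2$. At $z=1$,
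\eqref{eq:minors} reads $a_{kk}\Delta_{k-1}(1)/\Delta_k(1)=1+\sum_jc_{kj}$.
So \eqref{eq:chain} holds with $c_k=c_{k,k-1}=0$, and $x_n=0$ when $1/z$ is an
eigenvalue of $P$.

Conversely, take a chain that ends at $0$. By writing each term twice we may
assume that $c_{k,k-1}=0$ for all $k$; a simple chain stays simple. Define
\[
a_{kk}=1+c_k+\sum_jc_{kj},\qquad a_{k,k+1}=-1,\qquad
a_{k,j+1}=-c_{kj}\quad(j\le k-2).
\]
Then $\Delta_k(z)=x_k$. At $z=1$, induction on \eqref{eq:minors} shows that
$1=\Delta_0(1)\le\Delta_1(1)\le\cdots$, so that $A\in\cM$.
\end{proof}

We now fix notation for a nonreal $\lambda$. Both $\Lambda$ and the spectrum of
$P$ are symmetric about the real axis, so we may assume that
\[
z=1/\lambda=re^{i\psi},\qquad 0<\psi<\pi .
\]
Then $\alpha$ is the angle at $1$ of the triangle $0,1,z$, and $\beta$ is the
angle at $\sqrt z$ of the triangle $0,1,\sqrt z$. In particular,
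\[
\arg(1-z)=-\alpha,\qquad \alpha+\psi<\pi,\qquad
\tau:=\arg(\sqrt z-1)=\psi/2+\beta<\pi .
\]
The line $\cL$ through $1$ and $z$ consists, in order, of the points
$e^{E(\theta)}$, where
\[
E(\theta)=\ell(\theta)+i\theta,\qquad
\ell(\theta)=\log\frac{\sin\alpha}{\sin(\alpha+\theta)},\qquad
-\alpha<\theta<\pi-\alpha .
\]
We have $E(0)=0$ and $e^{E(\psi)}=z$, and $\ell$ is strictly convex. Put
\[
H(w)=\Re w+\cot\alpha\,\Im w,\qquad
h(\theta)=H(E(\theta))=\ell(\theta)+\theta\cot\alpha .
\]
The function $h$ is strictly convex and $h(0)=h'(0)=0$. Hence $h\ge0$, and $h$
is strictly increasing for $\theta\ge0$.

The difference $\ell(\theta+\psi/2)-\ell(\theta)$ is strictly increasing in
$\theta$. It is smaller than $\ell(\psi)/2$ at $\theta=0$ and larger at
$\theta=\psi/2$. So there is a unique $\theta_*\in(0,\psi/2)$ with
\begin{equation}\label{eq:star}
E(\theta_*+\psi/2)-E(\theta_*)=E(\psi)/2 .
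\end{equation}
Thus both $e^{E(\theta_*)}$ and $\sqrt z\,e^{E(\theta_*)}$ lie on $\cL$, and
$e^{E(\theta_*)}(\sqrt z-1)$ is a positive multiple of $z-1$. Taking arguments,
we find
\begin{equation}\label{eq:angles}
\theta_*+\tau=\pi-\alpha,\qquad\text{that is,}\qquad
\theta_*+\psi/2=\pi-\alpha-\beta .
\end{equation}
Finally, set
\begin{equation}\label{eq:eps}
\varepsilon=h(\psi)+2h(\theta_*)-2\pi\cot\alpha .
\end{equation}

\begin{lemma}\label{lem:eps}
A nonreal $\lambda$ belongs to $\Lambda$ if and only if $\varepsilon>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:star} and \eqref{eq:angles},
\[
\frac{\varepsilon}{2}=h(\theta_*+\psi/2)-\pi\cot\alpha
=\log\frac{\sin\alpha}{\sin\beta}-(\alpha+\beta)\cot\alpha .\qedhere
\]
\end{proof}

\section{Locating the eigenvalues of the AGS iteration matrix}

We show that the sign of $\varepsilon$ decides whether a chain can reach the
origin. When $\varepsilon\le0$, it turns out that all the ratios $zx_j/x_k$ with
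$j\le k$ stay on one side of the line through $1$ and $\sqrt z$.

\begin{proposition}\label{prop:exclude}
If $\varepsilon\le0$, then no $z$-chain ends at $0$.
\end{proposition}

\begin{proof}
By \eqref{eq:eps} we have $\cot\alpha>0$. Take a chain, delete consecutive
repetitions, and interpolate linearly to obtain a path $x(t)$, $0\le t\le n$,
with $x(k)=x_k$. Its right derivative $x'(t)$ is nonzero. The \emph{anchors} at
time $t$ are the origin and the points $zx(s)$, $0\le s\le t$.

By \eqref{eq:chain}, $x_k-x_{k-1}$ is a positive multiple of $x_{k-1}-\bar y$,
where $\bar y$ is a convex combination of anchors at time $k-1$. For
$k-1\le t<k$ it is then also a positive multiple of $x(t)-\bar y$. Hence $x'(t)$
is always a nonnegative combination of vectors $x(t)-y$, with $y$ an anchor at
time $t$.

Let $\cK=\{\xi\ne0:\tau-\pi<\arg\xi<\tau\}$. This open half-plane contains $1$.
It also contains $1-z$, since $\tau-\pi=-\alpha-\theta_*$. We claim that for
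every $t$
\begin{equation}\label{eq:inv}
x(t)\ne0\qquad\text{and}\qquad 1-z\,\frac{x(s)}{x(t)}\in\cK
\quad\text{for all } s\in[0,t].
\end{equation}
This holds at $t=0$ and, by compactness, on a relatively open set of times.
Suppose that it first fails at $T>0$.

For $t<T$ we have $x'(t)/x(t)\in\cK$. If $x(T)$ were zero, this ratio would be a
negative real number just before $T$, and $\cK$ contains no such number. So $x$
has a continuous logarithm $w$ on $[0,T]$; put $\varphi=\Im w$. For $t<T$ and
$v\in x(t)\cK$, we call $\varphi(t)+\arg(v/x(t))$ the \emph{lifted argument} of
$v$. Let $\nu(t)$ be the lifted argument of $x'(t)$. Let $d^-(t)$ and $d^+(t)$
be the smallest and largest lifted arguments of $x(t)-y$, as $y$ ranges over the
anchors. Then
\begin{equation}\label{eq:d}
\varphi+\tau-\pi<d^-\le\nu\le d^+<\varphi+\tau,\qquad
d^-\le\varphi-\alpha,\qquad \varphi\le d^+ .
\end{equation}
The last two inequalities come from the anchors $zx(t)$ and $0$.

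\medskip\noindent\emph{Step 1: for $s\le t<T$,}
\begin{equation}\label{eq:mono}
d^+(t)\le d^+(s),\qquad
d^-(t)\ge\min\Bigl\{d^-(s),\ \min_{[s,t]}\varphi-\alpha\Bigr\}.
\end{equation}
It is enough to treat $s<t$ in a single interval $[k-1,k]$. Then $\nu$ is
constant on $[s,t)$ and belongs to $[d^-(s),d^+(s)]$. For a fixed anchor $y$,
the lifted argument $d$ of $x-y$ satisfies
\[
d'=\frac{|x'|}{|x-y|}\sin(\nu-d),\qquad |\nu-d|<\pi ,
\]
so it stays between its initial value and $\nu$. For the anchors present at time
$s$ it therefore stays in $[d^-(s),d^+(s)]$. In particular $\varphi\le d^+(s)$
on $[s,t]$, because the origin is one of these anchors. For an anchor $zx(s')$
with $s<s'\le t$, the initial value is $\varphi(s')-\alpha<d^+(s)$. This proves
\eqref{eq:mono}.

\medskip
Now fix $s$ with $1-zx(s)/x(T)\notin\cK$; necessarily $s<T$. Dividing the path
by $x(s)$ and subtracting $w(s)$ from $w$ shifts all lifted arguments by the
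same constant, so we may assume that $w(s)=0$. Put $W=w(T)$. We derive two
constraints on $W$.

\medskip\noindent\emph{Step 2: $\Im W<\tau$ and $\Re W>g(\Im W)$, where}
\[
g(u)=\begin{cases}
u\cot\tau, & u\le0,\\
\ell(\theta_*+u)-\ell(\theta_*), & 0\le u<\tau .
\end{cases}
\]
By \eqref{eq:d}, \eqref{eq:mono} and continuity, $\varphi\le d^+(s)<\tau$ on
$[s,T]$. By \eqref{eq:angles}, $g'(u)=\cot(\tau-\max\{u,0\})$, so $g$ is convex
and continuously differentiable. Since $w'=|w'|e^{i(\nu-\varphi)}$,
\[
\bigl(\Re w-g(\varphi)\bigr)'
=|w'|\,\frac{\sin(\tau+\min\{\varphi,0\}-\nu)}{\sin(\tau-\max\{\varphi,0\})} .
\]
On $[s,T)$ we have $\varphi+\tau-\pi<\nu<\varphi+\tau$ and
$\nu\le d^+(s)<\tau$. Both angles on the right-hand side thus lie in $(0,\pi)$,
and the derivative is positive. As $\Re w-g(\varphi)$ vanishes at $s$, it is
positive at $T$.

\medskip\noindent\emph{Step 3: $H(W)>-h(\theta_*)$.}
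Put $\theta_0=-\alpha-d^-(s)$. By \eqref{eq:d} and \eqref{eq:angles},
$0\le\theta_0<\theta_*$. For $t\in[s,T]$ define
\[
m(t)=\min\Bigl\{-\theta_0,\ \min_{[s,t]}\varphi\Bigr\},\qquad
f(t)=e^{m(t)\cot\alpha}\,\Im\bigl(x(t)e^{i(\alpha-m(t))}\bigr).
\]
Since $\varphi(s)=0$, we have $\min_{[s,t]}\varphi\le m(t)+\theta_0$. For $t<T$
and every $s'\in[s,t]$ we also have $\nu(t)\le d^+(s')<\varphi(s')+\tau$.
Together with the second inequality in \eqref{eq:mono}, this gives
\begin{equation}\label{eq:nu}
m(t)-\alpha\le\nu(t)<m(t)+\theta_0+\tau<m(t)-\alpha+\pi .
\end{equation}
The functions $m$ and $f$ are Lipschitz continuous, and almost everywhere
\[
f'=e^{m\cot\alpha}\Bigl(|x'|\sin(\nu-m+\alpha)
+m'\,|x|\,\frac{\sin(\varphi-m)}{\sin\alpha}\Bigr).
\]
The first term is nonnegative by \eqref{eq:nu}. The second one vanishes, because
$m$ is locally constant wherever $\varphi\ne m$. Hence
\[
f(T)\ge f(s)=e^{-h(\theta_0)}\sin\alpha>e^{-h(\theta_*)}\sin\alpha .
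\]
On the other hand, for $u=\varphi(T)-m(T)\ge0$ we have
$\sin(\alpha+u)\le(1+u\cot\alpha)\sin\alpha\le e^{u\cot\alpha}\sin\alpha$.
Therefore
\[
f(T)=|x(T)|\,e^{m(T)\cot\alpha}\sin(\alpha+u)\le e^{H(W)}\sin\alpha ,
\]
and Step~3 follows.

\medskip\noindent\emph{Step 4: a contradiction.}
The condition $1-ze^{-W}\notin\cK$ says that $ze^{-W}$ lies on the line through
$1$ and $\sqrt z$, or beyond it as seen from the origin. Multiplication by
$e^{E(\theta_*)}$ maps this line onto $\cL$. Hence
\[
W=E(\psi)+E(\theta_*)-(a+i\theta)-2\pi ij
\]
for some $\theta\in(-\alpha,\pi-\alpha)$, some $a\ge\ell(\theta)$ and some
integer $j$.

If $j\le-1$, then $\Im W>\pi>\tau$, against Step~2.

If $j\ge1$, then
\[
H(W)\le h(\psi)+h(\theta_*)-h(\theta)-2\pi\cot\alpha
\le\varepsilon-h(\theta_*)\le-h(\theta_*),
\]
against Step~3.

If $j=0$, put $u=\theta-\theta_*-\psi/2$, so that $\Im W=\psi/2-u$, and let
$\kappa=\ell'(\theta_*+\psi/2)=g'(\psi/2)$. We use the convexity of $\ell$, then
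\eqref{eq:star}, and then the convexity of $g$:
\begin{align*}
\Re W&\le\ell(\psi)+\ell(\theta_*)-\ell(\theta)
\le\ell(\psi)+\ell(\theta_*)-\ell(\theta_*+\psi/2)-\kappa u\\
&=g(\psi/2)-\kappa u\le g(\Im W).
\end{align*}
This again contradicts Step~2. Thus \eqref{eq:inv} holds at all times.
\end{proof}

For the converse we construct a chain that alternates between two motions. It
winds clockwise along a logarithmic spiral, and then it makes a zigzag of two
straight steps. The zigzag leaves behind an anchor that allows a wider zigzag on
the next turn.

\begin{proposition}\label{prop:realize}
If $\varepsilon>0$, then some simple $z$-chain ends at $0$.
\end{proposition}

\begin{proof}
Suppose not. Then no term of a simple $z$-chain vanishes. Let $\cS$ be the set
of all ratios $x_n/x_j$, $0\le j\le n$, over all simple $z$-chains
$x_0,\dots,x_n$. We have $1\in\cS$ and $0\notin\cS$. The set $\cS$ is closed
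under two operations.
\begin{itemize}
\item[(a)] If $u\in\cS$, $\Im w<0$ and $H(w)>0$, then $ue^w\in\cS$.
\item[(b)] If $u\in\cS$ and $c\ge0$, then $1+c(1-z/u)\in\cS$.
\end{itemize}
The assumptions in (a) mean that $-\alpha<\arg w<0$. For large $N$ the argument
of $e^{w/N}-1$ lies in the same interval, so $e^{w/N}=1+c+c'(1-z)$ with
$c,c'>0$. We may thus append $N$ steps, each of which multiplies the last term
by $e^{w/N}$. For (b), write $u=x_n/x_j$, append $x_{n+1}=x_n+c(x_n-zx_j)$, and
consider $x_{n+1}/x_n$.

Since the points $e^{E(\theta)}$ are collinear, (b) has the following
consequence.
\begin{itemize}
\item[(c)] If $u\in\cS$, $z/u=e^{E(\theta')-E(\theta)}$, and $\theta$ lies
strictly between $\theta'$ and $\theta''$, then
$e^{E(\theta'')-E(\theta)}\in\cS$.
\end{itemize}
We call an angle $\theta\in(0,\psi)$ \emph{good} if $ze^{E(\theta)}\in\cS$, and
we put
\[
\Gamma=2\pi\cot\alpha-h(\psi)=2h(\theta_*)-\varepsilon .
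\]

\medskip\noindent\emph{The spiral.}
Let $0\le\theta_2<\psi$ and $e^{-E(\theta_2)}\in\cS$. We claim that
\begin{equation}\label{eq:spiral1}
\text{every $\theta\in(0,\psi-\theta_2)$ with $h(\theta)+h(\theta_2)>\Gamma$
is good,}
\end{equation}
and that
\begin{equation}\label{eq:spiral2}
h(\theta_2)\le\Gamma .
\end{equation}
For \eqref{eq:spiral1}, apply (a) with
$w=E(\psi)+E(\theta)+E(\theta_2)-2\pi i$. Indeed, $\Im w<2\psi-2\pi<0$ and
$H(w)=h(\theta)+h(\theta_2)-\Gamma>0$. If \eqref{eq:spiral2} failed, we could
apply (a) with $w=E(\psi)+E(\theta_2)-2\pi i-\delta$ for a small $\delta>0$, and
obtain $ze^{-\delta}\in\cS$. Then (b) with $c=1/(e^\delta-1)$ would give
$0\in\cS$.

Good angles exist. Indeed, \eqref{eq:spiral1} applies with $\theta_2=0$, and
$\Gamma<2h(\theta_*)\le h(2\theta_*)<h(\psi)$.

\medskip\noindent\emph{The zigzag.}
Let $\theta_1$ be good. We claim that there is $\theta_2\in(0,\psi-\theta_1)$
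with
\begin{equation}\label{eq:zigzag}
e^{-E(\theta_2)}\in\cS\qquad\text{and}\qquad
h(\theta_1)+h(\theta_2)\ge\Gamma+\varepsilon .
\end{equation}
By strict convexity and $\ell(0)=0$, the function
\[
\theta\mapsto2\ell\Bigl(\frac{\psi+\theta_1+\theta}{2}\Bigr)
-\ell(\psi)-\ell(\theta_1)-\ell(\theta)
\]
is negative at $0$ and positive at $\psi-\theta_1$. Let $\theta_2$ be a zero in
between, and put $\theta_3=(\psi+\theta_1+\theta_2)/2$. Then
$\theta_1+\theta_2<\theta_3<\psi$ and
\begin{equation}\label{eq:three}
2E(\theta_3)=E(\psi)+E(\theta_1)+E(\theta_2).
\end{equation}
For $u=ze^{E(\theta_1)}$ we have $z/u=e^{E(0)-E(\theta_1)}$, so (c) gives
$u_1=e^{E(\theta_3)-E(\theta_1)}\in\cS$. By \eqref{eq:three},
$z/u_1=e^{E(\theta_3)-E(\theta_2)}$, and a second use of (c) gives
$e^{E(0)-E(\theta_2)}\in\cS$.

Next, let $\bar\theta=(\theta_1+\theta_2)/2$. The real part of \eqref{eq:three}
and the convexity of $\ell$ give
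$\ell(\bar\theta+\psi/2)-\ell(\bar\theta)\ge\ell(\psi)/2$. So
$\bar\theta\ge\theta_*$, and
$h(\theta_1)+h(\theta_2)\ge2h(\bar\theta)\ge2h(\theta_*)=\Gamma+\varepsilon$.
This proves \eqref{eq:zigzag}.

\medskip
To conclude, let $\vartheta$ be the infimum of the good angles. Choose a good
$\theta_1$ with $h(\theta_1)<h(\vartheta)+\varepsilon$, and take $\theta_2$ as
in \eqref{eq:zigzag}. Then $h(\vartheta)+h(\theta_2)>\Gamma$ and
$\vartheta<\psi-\theta_2$. If $\vartheta=0$, this contradicts
\eqref{eq:spiral2}. If $\vartheta>0$, then by \eqref{eq:spiral1} the angles
slightly smaller than $\vartheta$ are good, which is also a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
A complex number is an eigenvalue of $P_{AGS}$ for some invertible lower
Hessenberg M-matrix, of some order, if and only if it belongs to the set
$\Lambda$ in \eqref{eq:Lambda}. Every point of $\Lambda$ is attained by a matrix
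with at most three nonzero entries in each row.
\end{theorem}

\begin{proof}
For nonreal numbers, combine Lemmas~\ref{lem:chain} and~\ref{lem:eps} with
Propositions~\ref{prop:exclude} and~\ref{prop:realize}. If $z<0$, all the terms
of a $z$-chain are at least $1$, so there are no negative eigenvalues. There are
none in $[1,\infty)$, since $\rho(P)<1$. Finally, $\lambda\in[0,1)$ is attained
by $A=\bigl[\begin{smallmatrix}1&-1\\-\lambda&1\end{smallmatrix}\bigr]$.
\end{proof}

Multiplying $L$ by $t\ge0$ multiplies $P$ by $t$. Hence $\Lambda$ is star-shaped
with respect to the origin, and the theorem has the following scaled form.

\begin{corollary}\label{cor:scaled}
Let $A$ be a lower Hessenberg Z-matrix with positive diagonal. Then the spectrum
of $P$ is contained in $\rho(P)\,\overline\Lambda$.
\end{corollary}

\begin{proof}
The case $\rho(P)=0$ is trivial. Otherwise, for $\sigma>\rho(P)$ the matrix
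$D-U-L/\sigma$ belongs to $\cM$, so the spectrum of $P/\sigma$ lies in
$\Lambda$. Let $\sigma$ decrease to $\rho(P)$.
\end{proof}

\section{Comparing polynomial accelerations of the AGS iteration}

To obtain explicit convergence factors, we enclose $\Lambda$ between two discs.

\begin{lemma}\label{lem:discs}
We have
$\{|\lambda-\frac12|<\frac12\}\subseteq\Lambda\subseteq
\{|\lambda-\frac37|<\frac47\}$.
\end{lemma}

\begin{proof}
A nonreal point of the first disc has $\Re z>1$. Hence $\cot\alpha<0$ and
$\varepsilon>0$, and the first inclusion follows.

Since $\Lambda$ is star-shaped, for the second inclusion it is enough to show
that $\Lambda$ misses the circle $|\lambda-\frac37|=\frac47$. The real points
$1$ and $-\frac17$ are not in $\Lambda$. At a nonreal point of the circle we
have $r>1$ and $6\Re z=7-r^2$. With $v=2\Re\sqrt z>0$, this gives
\[
|1-z|^2=\tfrac43(r^2-1),\qquad \cos\alpha=\sqrt{\frac{r^2-1}{48}},\qquad
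v^2=\frac{(r+1)(7-r)}{3}.
\]
From $\sin\alpha=v\Im\sqrt z/|1-z|$ and
$\sin\beta=\Im\sqrt z/(\sqrt r\,|1-\sqrt z|)$ we get
\[
\frac{\sin^2\alpha}{\sin^2\beta}=\frac{rv^2}{|1+\sqrt z|^2}
=\frac{rv^2}{1+v+r}\le r .
\]
To check the last inequality, rewrite it as $(r+1)(4-r)\le3v$. This is clear for
$r\ge4$, and for $r<4$ squaring reduces it to $(r-1)^2(r-5)\le0$.

Put $t=\sqrt r>1$. We have
\[
(t+1)(t^2+1)-12(t-1)=(t-1)^3+(4t^2-14t+14)>0 ,
\]
and therefore $\cos\alpha\ge(t-1)/2$. Using $\alpha\ge\sin\alpha$ and
$\beta\ge\sin\beta\ge t^{-1}\sin\alpha$, we conclude that
\[
(\alpha+\beta)\cot\alpha\ge\Bigl(1+\frac1t\Bigr)\cos\alpha
\ge\frac{t^2-1}{2t}\ge\log t\ge\log\frac{\sin\alpha}{\sin\beta}.
\]
So $\lambda\notin\Lambda$.
\end{proof}

The extrapolated AGS method performs a complete sweep and then combines the new
vector with the old one. Its iteration matrix is $P_\gamma=(1-\gamma)I+\gamma P$.
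It differs from SOR, in which each component is relaxed during the sweep.

\begin{theorem}\label{thm:upper}
Let $A\in\cM$ and $\rho=\rho(P)$. If $0<\gamma\le7/(7-3\rho)$, then
\[
\rho(P_\gamma)=1-\gamma(1-\rho).
\]
In particular, $\gamma=7/(7-3\rho)$ gives $\rho(P_\gamma)=4\rho/(7-3\rho)$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:scaled} and Lemma~\ref{lem:discs}, the spectrum of
$P_\gamma$ lies in the closed disc with center $1-\gamma+3\gamma\rho/7\ge0$ and
radius $4\gamma\rho/7$. The largest modulus on this disc is $1-\gamma(1-\rho)$.
It is attained, because $P\ge0$ has the eigenvalue $\rho$.
\end{proof}

A lower bound on $\rho$ is thus enough to choose a parameter. For instance,
$\gamma=3/2$ multiplies the gap $1-\rho$ by exactly $3/2$ whenever $\rho\ge7/9$.

We turn to general polynomials. Let $\Pi_k$ be the set of real polynomials of
degree at most $k$ with $p(1)=1$. For $0<\sigma<1$ define
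\[
\eta_k(\sigma)=\min_{p\in\Pi_k}\ \max_{\lambda\in\sigma\overline\Lambda}
|p(\lambda)| .
\]
On a closed disc with real center $c$ and radius $R<1-c$, the corresponding
minimum is $(R/(1-c))^k$. This is Zarantonello's lemma~\cite{Saad}; it follows
from the maximum principle for $p(\lambda)/(\lambda-c)^k$ outside the disc.
So Lemma~\ref{lem:discs} gives
\begin{equation}\label{eq:eta}
\sigma^{2k}<\Bigl(\frac{\sigma}{2-\sigma}\Bigr)^k\le\eta_k(\sigma)
\le\Bigl(\frac{4\sigma}{7-3\sigma}\Bigr)^k .
\end{equation}
By Corollary~\ref{cor:scaled}, a single $p\in\Pi_k$ achieves
$\rho(p(P))\le\eta_k(\sigma)$ for all $A\in\cM$ with $\rho(P)\le\sigma$. The
next theorem shows that adapting $p$ to the matrix does not improve the worst
case. Its minimax step is the one used for normal matrices in~\cite{GG,Joubert}.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $\sigma,\delta\in(0,1)$. There exist $A\in\cM$ with
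$\rho(P)=\sigma$, of order depending on $k,\sigma,\delta$, and a real unit
vector $\B r$ such that, for every $p\in\Pi_k$,
\[
\rho(p(P))\ge(1-\delta)\,\eta_k(\sigma)\qquad\text{and}\qquad
\|p(P)\B r\|_2\ge(1-\delta)\,\eta_k(\sigma).
\]
\end{theorem}

\begin{proof}
The polynomials of degree at most $k$ whose maximum modulus on
$\sigma\overline\Lambda$ is $1$ form a compact, hence equicontinuous, family. So
there are $\lambda_1,\dots,\lambda_N\in\sigma\Lambda$ such that
\begin{equation}\label{eq:net}
\max_j|p(\lambda_j)|\ge(1-\delta)\max_{\sigma\overline\Lambda}|p|
\ge(1-\delta)\,\eta_k(\sigma)\qquad\text{for all }p\in\Pi_k .
\end{equation}
Apply Theorem~\ref{thm:main} to $\lambda_j/\sigma$, and multiply the strictly
lower triangular part of the resulting matrix by $\sigma$. This yields
$A_j\in\cM$ whose iteration matrix has spectral radius less than $\sigma$ and
has the eigenvalue $\lambda_j$, with a unit eigenvector $\B v_j$. Let
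\[
A=\begin{bmatrix}1&-1\\-\sigma&1\end{bmatrix}\oplus
\bigoplus_{j=1}^N(A_j\oplus A_j).
\]
Then $A\in\cM$ and $\rho(P)=\sigma$, and \eqref{eq:net} gives the first
inequality.

For a probability vector $(\mu_1,\dots,\mu_N)$, consider the real unit vector
\[
\B r=\B 0\oplus\bigoplus_{j=1}^N\sqrt{\mu_j}\,(\Re\B v_j\oplus\Im\B v_j).
\]
Since $p$ is real, $\|p(P)\B r\|_2^2=\sum_j\mu_j|p(\lambda_j)|^2$. This
expression is continuous, convex in $p$, and linear in $\mu$, which ranges over
a compact convex set. By the minimax theorem~\cite{Sion}, there is a $\mu$ for
which its infimum over $\Pi_k$ equals $\inf_{p\in\Pi_k}\max_j|p(\lambda_j)|^2$.
The second inequality now follows from \eqref{eq:net}.
\end{proof}

Apply GMRES to $A\B x=(D-U)\B r$, with the left preconditioner $D-U$ and a zero
initial guess. Its $k$th preconditioned residual is $p(P)\B r$ for some
$p\in\Pi_k$. By \eqref{eq:eta}, for small $\delta$ the norm of this residual
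exceeds $\sigma^{2k}$.

\begin{remark}\label{rem:others}
Theorem~\ref{thm:upper} has no analogue for the other splittings compared
in~\cite{GP}. Let $A=I-tC$, where $0<t<1$ and $C$ is the cyclic shift of order
$n\ge3$, with ones in the positions $(i,i+1)$ and $(n,1)$. Suppose that a
splitting $A=M-N$ moves $q\ge1$ of the $n$ off-diagonal entries to $N$ and
leaves all other entries in $M$. Then
\[
\det(\lambda M-N)=\lambda^{n-q}(\lambda^q-t^n).
\]
We have $q=n-1$ for forward Gauss--Seidel and $q\ge n/2$ for the staircase
splittings. With $t^n=\sigma^q$, the spectral radius is $\sigma$, and the
eigenvalues become dense in the circle $|\lambda|=\sigma$ as $n\to\infty$. For
these methods the counterpart of $\eta_k(\sigma)$ is therefore $\sigma^k$, and
nothing is gained in the worst case.

The same holds for block AGS. For
$A=\bigl[\begin{smallmatrix}I&-I\\-\sigma C&I\end{smallmatrix}\bigr]$, the
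nonzero eigenvalues of the block iteration matrix are those of $\sigma C$.
\end{remark}

\section{Singular Systems}

For Markov chains, eigenvalues close to the unit circle but far from $1$ cause
slowly decaying oscillations. The next result excludes them for the AGS method,
uniformly in the number of states. It concerns the splitting of $A$ itself, not
the modified splittings used for singular systems in~\cite{GP}.

\begin{corollary}
Let $A$ be an irreducible singular lower Hessenberg M-matrix of order at least
$2$. Then every eigenvalue $\lambda$ of $P_{AGS}$ lies in $\overline\Lambda$,
and
\[
1-|\lambda|^2\ge\tfrac34\,|1-\lambda|^2 .
\]
\end{corollary}

\begin{proof}
The matrix $A$ has a positive diagonal and a positive null vector
$\B v$~\cite[Chapter~6, Theorem~4.16]{BP}. Then $P\B v=\B v$, so $\rho(P)=1$ and
Corollary~\ref{cor:scaled} applies. The stated inequality is equivalent to
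$|\lambda-\frac37|\le\frac47$, which holds by Lemma~\ref{lem:discs}.
\end{proof}

\section{Conclusions}

The eigenvalues of the point AGS iteration on invertible lower Hessenberg
M-matrices fill exactly the region \eqref{eq:Lambda}. Consequently, the
asymptotic rate of the best substitution splitting of~\cite{GP} can be improved
by extrapolation, by a factor that tends to $7/4$ as $\rho\to1$. In the worst
case over all orders, no polynomial method improves it by a factor larger
than $2$.

The region is exact, but we do not claim that either constant is optimal. The
exact worst-case value for degree $k$ is $\eta_k(\rho)$, for which we have no
closed form. We also have no estimate of the order needed to attain a given
point of $\Lambda$. Such an estimate would show for which matrix sizes the lower
bound takes effect.

\end{document}
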